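\documentclass[a4paper]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\maV{{\mathcal V}}
\def\maE{{\mathcal E}}
\def\maC{{\mathcal C}}
\def\maR{{\mathcal R}}
\def\W{{\overline{\mathcal W}}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Optimality of weighted measures]{Optimality of weighted measures for stability regions on graphs of large girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stabilizing measures of a matching model on a graph $(\maV,\maE)$ are obtained by putting a weight on each edge, and summing the weights around each node. We ask whether fewer non-negative parameters could do, if arbitrary linear equations between them are allowed. On every graph of girth at least $11$ the answer is no, and the weights are, up to order and scale, the only description of minimal size. Second, we consider skill-based queues on a bipartite graph of girth at least $10$, with both arrival rates and capacities as variables. We show that a linear admission rule that accepts all loads up to $\rho$, and no overload, needs $|\maE|/\lfloor 1/\rho\rfloor$ parameters. This staircase is attained up to an additive term $2|\maV|$. In particular, $|\maE|$ parameters are needed to guarantee anything more than half of the capacity.
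\end{abstract}

\maketitle

\section{Introduction}

In a system with compatibilities, a graph specifies which classes of items can be matched together, or which servers can attend to which customers. The bipartite matching model was studied in \cite{CKW09,AW12}, and the model on a general graph in \cite{MM16,MBM21}. In all these works, stability is governed by inequalities of Hall type: a set of classes must receive less traffic than its neighborhood. Exponentially many of these inequalities can be irredundant, see \cite{TZ14}.

Begeot, Marcovici and Moyal \cite{BMM21} gave a much shorter description. The stabilizing measures are exactly the \emph{weighted measures}, in which the mass of a node is the sum of positive weights placed on its edges; see also \cite{Com21,CMVB}. They obtained a similar description for skill-based queues, and proposed to use both for admission control. On a tree, or on a graph whose only cycle is odd, the measure determines the weights \cite[Section 7]{BMM21}. There the description is minimal for reasons of dimension. But a graph $G=(\maV,\maE)$ of large average degree has far more weights than its stability region has dimensions, and one may hope for a more economical description. On a complete bipartite graph, for instance, one parameter per node is enough.

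The least number of inequalities in a linear description with auxiliary variables is called the \emph{extension complexity}, a notion that goes back to Yannakakis \cite{Yan91}. The closure of the stability region is the cone over the edge polytope of $G$. For graphs with $n$ nodes, Fiorini, Kaibel, Pashkovich and Theis \cite{FKPT13} showed that this polytope has extension complexity $O(n^2/\log n)$, so the weights are wasteful on all large dense graphs. The lower bounds closest to ours are those of Aprile, Faenza, Fiorini, Huynh and Macchia \cite{AFFHM17}. They are stated for stable set polytopes, but their proofs apply to the cone above. They give $\Omega(n\log n)$ for incidence graphs of projective planes, and the exact value $|\maE|$ for $3$-regular bipartite graphs without $4$-cycles and for their subgraphs. We know of no earlier proof that $|\maE|$ is the exact value on a family of unbounded average degree.

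In this work we determine how far the descriptions of \cite{BMM21} can be shortened when $G$ has no short cycle, whatever its degrees. We obtain two results.

(i) If the girth is at least $11$, not a single parameter can be saved, and the weights are the \emph{unique} description of minimal size. More strongly, in girth $g$, a description with $r$ parameters has all but $O(r/g)$ of the weights among its parameters, in a sense made precise below. Even cycles show that our constant is asymptotically optimal.

(ii) For admission control, one may be ready to give up part of the region in exchange for a simpler rule. For skill-based queues on a bipartite graph of girth at least $10$, with variable arrival rates and capacities, we compute this trade-off up to an additive term $2|\maV|$. Accepting all loads up to $\rho$ takes $|\maE|/\lfloor 1/\rho\rfloor$ parameters. Up to that additive term, guaranteeing $51\%$ of the capacity thus costs as much as guaranteeing all of it, whereas $50\%$ costs half as much. The bound is reached by simply giving a common weight to groups of edges.

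Section \ref{sec:prelim} contains the definitions, and Section \ref{sec:results} the statements. The two theorems are proven in Sections \ref{sec:proof1} and \ref{sec:proof2}, by different methods. In Section \ref{sec:girth} we discuss the girth assumption, and treat sparse random graphs.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
We write $\R_+$ for the set of non-negative reals, and identify measures on a finite set $A$ with vectors of $\R_+^A$. The unit vector at $a\in A$ is $\one_a$. The support of a vector is the set of its non-zero coordinates.

\subsection{Graphs}
Graphs $G=(\maV,\maE)$ are finite and undirected, with no self-loop and no multiple edge. Each edge is counted once in $|\maE|$. We denote by $\maE(i)$ the set of neighbors of a node $i$, and by $\maE(U)$ the union of these sets over $i\in U$. A path has no repeated node, and its length is its number of edges. The \emph{girth} is the length of a shortest cycle, and is infinite for a forest. Connectedness is assumed when we quote \cite{BMM21}, but our proofs do not use it.

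\subsection{Weighted measures and stability regions}
For $\alpha\in\R^{\maE}$, let
\[
\mu^\alpha(i)=\sum_{j\in\maE(i)}\alpha_{i,j}\quad (i\in\maV),
\qquad\text{and set}\qquad
\W(G)=\{\mu^\alpha:\alpha\in\R_+^{\maE}\}.
\]
By \cite[Theorem 1]{BMM21}, if $G$ is connected and not bipartite, $\W(G)$ is the closure of the set of arrival rates for which the matching model on $G$ is stable under First Come, First Matched. By \cite[Theorem 2]{BMM21}, it plays the same role for the extended bipartite model under Match the Longest, the two sides being given equal mass.

Now let $G$ be bipartite, with customer classes $\maV_1$ and server pools $\maV_2$, which we call customers and servers for short. Fix service rates $\gamma_{i,j}>0$ on the edges. We read $\mu(i)$ as an arrival rate for $i\in\maV_1$, and $\mu(j)$ as a capacity for $j\in\maV_2$. For $\rho\in(0,1]$, the systems of \emph{load at most $\rho$} form the cone
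\[
\maC_\rho=\left\{\mu\in\R_+^{\maV}:\exists\alpha\in\R_+^{\maE}\text{ s.t. }
\left\{\begin{array}{ll}
\sum_{j\in\maE(i)}\gamma_{i,j}\alpha_{i,j}=\mu(i), & i\in\maV_1\\[2pt]
\sum_{i\in\maE(j)}\alpha_{i,j}\le\rho\,\mu(j), & j\in\maV_2
\end{array}\right.\right\}.
\]
For $\gamma\equiv1$, \cite[Theorem 3]{BMM21} identifies $\maC_1$ with the closure of the asymmetric region, given by $\mu(U)<\mu(\maE(U))$ for all non-empty $U\subset\maV_1$. For general $\gamma$, the cone $\maC_1$ is the closed version of the maximal stability region in \cite[Proposition 1]{BMM21}, with the pool sizes regarded as real variables. Throughout, capacities are coordinates of the region, and are not fixed in advance.

\subsection{Parametrizations}

\begin{definition}
A \emph{parametrization of size $r$} of a cone $\maR\subset\R_+^{\maV}$ consists of a linear subspace $H\subset\R^r$ and a linear map $\pi:H\to\R^{\maV}$ such that $\pi(H\cap\R_+^r)=\maR$. The least possible size is denoted by $\xc(\maR)$.
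\end{definition}

The weights give a parametrization of $\W(G)$ of size $|\maE|$, with $H=\R^{\maE}$ and $\pi(\alpha)=\mu^\alpha$.

Free variables and constant terms would not reduce the size. Indeed, take a polyhedron defined by $r$ inequalities and any number of equations, and suppose that an affine image of it lies between two given polyhedral cones in $\R_+^{\maV}$. Dropping all constant terms replaces this image by its recession cone, which lies between the same two cones. Since that cone contains no line, its points are linear functions of the $r$ slacks, and these can serve as parameters.

We use the following direction of the factorization theorem of \cite{Yan91}; see \cite{BFPS15} for its use in approximation problems.

\begin{lemma}\label{lem:fact}
Let $(H,\pi)$ be a parametrization of size $r$ of $\maR$, and let $x^e\in H\cap\R_+^r$ for each $e\in\maE$. Define the \emph{generators} $a_1,\dots,a_r\in\R_+^{\maE}$ by $a_t(e)=x^e_t$. If a linear form $y$ is non-negative on $\maR$, then the vector $\bigl(y(\pi(x^e))\bigr)_{e\in\maE}$ is a non-negative combination of the generators.
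\end{lemma}

\begin{proof}
The form $y\circ\pi$ is non-negative on $H\cap\R_+^r$. By Farkas' Lemma there is $b\in\R_+^r$ such that $y(\pi(x))=\sum_tb_tx_t$ for all $x\in H$. Take $x=x^e$.
\end{proof}

There is no cancellation in such a combination. So the support of each generator that has a positive coefficient is contained in the support of the sum.

\section{Results}\label{sec:results}

\subsection{General case}
Any parametrization $(H,\pi)$ of $\W(G)$ can be compared with the weights. For each edge $e=\{i,j\}$, choose $x^e\in H\cap\R_+^r$ with $\pi(x^e)=\one_i+\one_j$, and set $\iota(\alpha)=\sum_e\alpha_ex^e$. Then $\iota$ turns non-negative weights into admissible parameters, and $\pi(\iota(\alpha))=\mu^\alpha$. We call such a map an \emph{encoding}.

\begin{definition}
An edge $e$ is \emph{visible} in the encoding $\iota$ if some coordinate of $\iota$ is the function $\alpha\mapsto c\,\alpha_e$, for a constant $c>0$. Otherwise it is \emph{hidden}.
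\end{definition}

\begin{theorem}\label{thm:exact}
Let $G$ be a graph of girth at least $11$, and let $L\ge2$ be any integer such that the girth is at least $4L+3$. Then the following hold.
\begin{enumerate}
\item[(i)] We have $\xc(\W(G))=|\maE|$.
\item[(ii)] Up to a permutation and a positive rescaling of the parameters, the only parametrization of $\W(G)$ of size $|\maE|$ is the one given by the weights.
\item[(iii)] If a parametrization of $\W(G)$ of size $r$ has an encoding with $h$ hidden edges, then
\[
r\ge|\maE|+(L-1)h.
\]
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proof1}. For finite girth $g$ one can take $L=\lfloor(g-3)/4\rfloor$. The next example shows that $L$ cannot be replaced by a number larger than $g/4$.

\begin{proposition}
If $G$ is a cycle of even length $g$, then $\W(G)$ has a parametrization of size $g^2/4$, with an encoding in which all $g$ edges are hidden.
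\end{proposition}

\begin{proof}
Number the edges along the cycle. Let $\iota(\alpha)$ be the family of the $g^2/4$ sums $\alpha_e+\alpha_f$, for $e$ odd and $f$ even, and let $H=\iota(\R^{\maE})$. The maps $\iota$ and $\alpha\mapsto\mu^\alpha$ have the same kernel, spanned by the alternating vector. Hence $\pi(\iota(\alpha))=\mu^\alpha$ defines a linear map on $H$. Moreover, $\iota(\alpha)\ge0$ if and only if $\min_{e\text{ odd}}\alpha_e+\min_{f\text{ even}}\alpha_f\ge0$. This holds if and only if $\alpha$ can be made non-negative by adding a multiple of the alternating vector.
\end{proof}

\subsection{Asymmetric case}
Let $G$ be bipartite. We think of a cone $\maR$ as the set of systems accepted by an admission rule. We require that it contain no overloaded system, and every system of load at most $\rho$. The size of the simplest such rule is
\[
\sigma_\rho(G,\gamma)=\min\{\xc(\maR):\maR\text{ is a polyhedral cone, }\maC_\rho\subset\maR\subset\maC_1\}.
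\]

\begin{theorem}\label{thm:stair}
Let $G$ be a bipartite graph of girth at least $10$. For all positive service rates $\gamma$ and all $\rho\in(0,1]$,
\[
\frac{|\maE|}{\lfloor1/\rho\rfloor}\;\le\;\sigma_\rho(G,\gamma)\;\le\;\frac{|\maE|}{\lfloor1/\rho\rfloor}+2|\maV|.
\]
The upper bound holds without any assumption on the girth.
\end{theorem}

This is proven in Section \ref{sec:proof2}. For fixed $\rho$, the ratio of the two bounds tends to $1$ as the average degree grows. Note that the definition of $\maC_1$ is itself a parametrization of size $|\maE|+|\maV_2|$, and that the lower bound equals $|\maE|$ for every $\rho>1/2$. The proof also shows that assertion (i) of Theorem \ref{thm:exact} extends to bipartite graphs of girth $10$.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:proof1}

To each edge we attach random Hall inequalities that are strict on this edge. We then show that a generator supported on several edges is seldom of use for them. This is a fractional covering argument, in the sense of \cite{KKN95}; see \cite{AFFHM17} for another one on the same inequalities. In this section, $L\ge2$ and the girth is at least $4L+3$.

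\subsection{Random Hall inequalities}
An \emph{arc} is a pair $(e,v)$, where $v$ is an extremity of the edge $e$. Let $T_{e,v}$ be the union of the paths of length at most $2L+1$ that start at $v$ and avoid $e$. By the girth assumption, $T_{e,v}$ is a tree, which we root at $v$, and it does not contain the other extremity of $e$. Moreover, apart from $e$, every edge of $G$ at a node of depth at most $2L$ belongs to $T_{e,v}$.

For $1\le l\le L$, an edge of $T_{e,v}$ has \emph{level} $l$ if it joins depths $2l$ and $2l+1$. Mark each edge of level $l$ with probability $1/(L-l+1)$, independently, and mark no other edge. Let $X$ be the set of nodes reached from $v$ in $T_{e,v}$ without crossing a marked edge, and let $\partial X$ be the set of edges of $G$ having exactly one extremity in $X$. We write $\P_{e,v}$ for the law of $X$.

All edges of level $L$ are marked, so the nodes of $X$ have depth at most $2L$. Thus $\partial X$ consists of $e$ and of the marked edges that have no marked edge above them. For an edge $f$ of level $l$, we get
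\begin{equation}\label{eq:marginal}
\P_{e,v}(f\in\partial X)=\frac1{L-l+1}\prod_{m=1}^{l-1}\frac{L-m}{L-m+1}=\frac1L.
\end{equation}

Set $y_i=1$ at the nodes of $X$ of even depth, $y_i=-1$ at those of odd depth, and $y_i=0$ outside $X$. Edges inside $X$ join depths of opposite parities, and each edge of $\partial X$ leaves $X$ from a node of even depth. Therefore, for every edge $\{i,j\}$,
\begin{equation}\label{eq:slackX}
y_i+y_j=\begin{cases}1&\text{if }\{i,j\}\in\partial X,\\0&\text{otherwise.}\end{cases}
\end{equation}
In particular, the form $\mu\mapsto\sum_iy_i\mu(i)$ is non-negative on $\W(G)$.

\subsection{Generators supported on several edges}

\begin{lemma}\label{lem:cover}
For every $F\subset\maE$ with $|F|\ge2$,
\[
\sum_{e\in F}\sum_{v\in e}\P_{e,v}(F\subset\partial X)\le\frac2L.
\]
\end{lemma}

\begin{proof}
For distinct edges $e$ and $f$, at most one path of length at most $2L+2$ has $e$ and $f$ as its end edges. Indeed, the union of two such paths has at most $4L+2$ edges, hence is a tree. We denote this path by $[e,f]$ when it exists.

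Call an arc $(e,v)$ \emph{good} if $e\in F$ and $\P_{e,v}(F\subset\partial X)>0$. In that case, each $f\in F\setminus\{e\}$ has a level $l\ge1$ in $T_{e,v}$, and none of these edges lies above another. The path $[e,f]$ has length $2l+2\ge4$, and $v$ is the extremity of $e$ that is interior to it. So $v$ is determined by $e$. We may therefore speak of good edges, and write $T_e$ and $\P_e$.

Two distinct good edges $e,f$ are \emph{twins} if $[e,f]$ has length $4$, that is, if $f$ has level $1$ in $T_e$. Fix a good edge $e$, and let $c_e$ be its number of twins. Let $J_e$ be a largest set of good edges other than $e$ such that $J_e\cup\{e\}$ contains no pair of twins, and put $b_e=|J_e|$. We claim that
\begin{equation}\label{eq:claim}
\P_e(F\subset\partial X)\le\frac2L\,2^{-c_e-b_e}.
\end{equation}

Let $D$ be the union of $J_e$ and of the set of twins of $e$, so that $|D|=c_e+b_e$. If $D$ is empty, \eqref{eq:claim} follows from \eqref{eq:marginal}, applied to any $f\in F\setminus\{e\}$. Otherwise, we give each $f\in D$ a \emph{pivot}.
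\begin{itemize}
\item If $f$ has level less than $L$, its pivot is $f$ itself. For $f\in\partial X$ to hold, the pivot must be marked, which has probability at most $1/2$.
\item If $f$ has level $L$, its pivot is the edge of level $L-1$ above $f$. For $f\in\partial X$ to hold, the pivot must be unmarked, which has probability $1/2$.
\end{itemize}

The pivots are distinct. Indeed, no element of $D$ lies above another, so two elements $f,f'$ with the same pivot would both have level $L$. They would then be the end edges of a path of length $2$ or $4$ in $T_e$. This path is $[f,f']$, and its length is at least $4$ since $f$ is good. So $f$ and $f'$ would be twins. But both lie in $J_e$, as $L\ge2$, a contradiction.

Fix $f_0\in D$. The event $\{f_0\in\partial X\}$ depends only on the marks of $f_0$ and of the edges above it. None of these edges is the pivot of another $f\in D$: otherwise one of $f,f_0$ would lie above the other, or they would share their pivot. By independence and \eqref{eq:marginal}, we obtain $\P_e(D\subset\partial X)\le L^{-1}2^{-(|D|-1)}$, which proves \eqref{eq:claim}.

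We sum \eqref{eq:claim} by the random ordering argument used for the Caro--Wei bound, see \cite{AS}. Order the good edges uniformly at random, and let $I$ be the set of those that precede all their twins. Then $e\in I$ with probability $1/(c_e+1)$. As $I$ contains no pair of twins, $|I|\le b_e+1$ for every $e\in I$. Hence
\[
\sum_{e\text{ good}}2^{-c_e-b_e}\le\sum_{e\text{ good}}\frac1{(c_e+1)(b_e+1)}
=\mathbb E\left[\sum_{e\in I}\frac1{b_e+1}\right]\le1.\qedhere
\]
\end{proof}

\subsection{Conclusion}
We start with (iii). Let $a_1,\dots,a_r$ be the generators associated with the points $x^e$ of the encoding, and let $F_t$ be the support of $a_t$. The $t$-th coordinate of $\iota(\alpha)$ is $\sum_ea_t(e)\alpha_e$. So $e$ is visible if and only if $F_t=\{e\}$ for some $t$. Let $r'$ be the number of indices $t$ with $|F_t|\ge2$. Then $r\ge|\maE|-h+r'$.

Let $(e,v)$ be an arc with $e$ hidden. By \eqref{eq:slackX} and Lemma \ref{lem:fact}, for every outcome of $X$ the indicator of $\partial X$ is a non-negative combination of generators. As $e\in\partial X$, some $t$ satisfies $e\in F_t\subset\partial X$, and $|F_t|\ge2$ because $e$ is hidden. Consequently,
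\[
1\le\sum_{t:\ e\in F_t,\ |F_t|\ge2}\P_{e,v}(F_t\subset\partial X).
\]
Summing over the $2h$ arcs of hidden edges and using Lemma \ref{lem:cover}, we get $2h\le2r'/L$. This proves (iii), and (i) follows since every parametrization has an encoding.

Finally, suppose that $r=|\maE|$. As $L\ge2$, (iii) gives $h=0$. The $r$ coordinates of $\iota(\alpha)$ are then positive multiples of the $|\maE|$ weights. After a permutation and a rescaling, $\iota$ is the identity. Thus $H=\R^{\maE}$ and $\pi(\alpha)=\mu^\alpha$, which is (ii). \qed

\section{Proof of Theorem \ref{thm:stair}}\label{sec:proof2}

In this section we set $\lambda=1/\rho$ and $k=\lfloor\lambda\rfloor$. Edges are written $(i,j)$, with $i\in\maV_1$ and $j\in\maV_2$.

\subsection{Upper bound}
At each server $j$, split the incident edges into $\lceil|\maE(j)|/k\rceil$ groups of at most $k$ edges. Let $B(i,j)$ be the group of $(i,j)$. Let $\maR$ be the set of $\mu\in\R_+^{\maV}$ for which there are numbers $x_B\ge0$, one per group, with
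\[
\mu(i)\le\sum_{j\in\maE(i)}\gamma_{i,j}\,x_{B(i,j)}\quad(i\in\maV_1),
\qquad
k\sum_{B\text{ at }j}x_B\le\mu(j)\quad(j\in\maV_2).
\]
As parameters we take the $x_B$, the $\mu(i)$ for $i\in\maV_1$, and the $|\maV|$ slacks of these inequalities. There are at most $|\maE|/k+|\maV_2|$ groups, so $\xc(\maR)\le|\maE|/k+2|\maV|$.

If $\mu\in\maC_\rho$, with weights $\alpha$, then $x_B=\sum_{e\in B}\alpha_e$ shows that $\mu\in\maR$, because $k\rho\le1$. If $\mu\in\maR$, set $\alpha_{i,j}=\theta_i\,x_{B(i,j)}$, with $\theta_i\in[0,1]$ chosen so that $\sum_j\gamma_{i,j}\alpha_{i,j}=\mu(i)$. Groups have at most $k$ edges, so $\sum_i\alpha_{i,j}\le\mu(j)$, and $\mu\in\maC_1$.

\subsection{A rank inequality}
The staircase comes from the next lemma. A classical inequality of Fan and Hoffman \cite{FH54} gives it with the largest row sum in place of $k$. To round this number down, we use the partition argument of Lov\'asz \cite{Lov66}, as in the paving of non-negative matrices \cite{BHKW88}.

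\begin{lemma}\label{lem:rank}
Let $k\ge1$ be an integer. Let $M$ be an $m\times m$ matrix with non-negative entries, diagonal entries at least $1$, and row sums strictly less than $k+1$. Then $m\le k\rank M$.
\end{lemma}

\begin{proof}
We may assume that $m\ge1$. In each row, the off-diagonal entries sum to less than $k$. So there are $\theta\in(0,k)$ and a matrix $Q$ with positive entries and all row sums equal to $\theta$, such that $Q_{uv}\ge M_{uv}$ for $u\ne v$. Let $\nu$ be the invariant probability of the stochastic matrix $Q/\theta$; it has full support. The symmetric weights $c_{uv}=\nu_uQ_{uv}+\nu_vQ_{vu}$ satisfy $\sum_vc_{uv}=2\theta\nu_u$.

Split the indices into $k$ classes, possibly empty, so as to minimize the total weight of the pairs of distinct indices lying in a common class. Moving one index cannot lower this total. Hence, for every class $J$ and every $u\in J$,
\[
\sum_{v\in J\setminus\{u\}}c_{uv}\le\frac{2\theta\nu_u}k.
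\]
For non-zero $x\in\R^J$, the inequality $|x_ux_v|\le(x_u^2+x_v^2)/2$ now gives
\[
\sum_{u,v\in J}\nu_uM_{uv}x_ux_v
\ge\sum_{u\in J}x_u^2\Bigl(\nu_u-\frac12\sum_{v\in J\setminus\{u\}}c_{uv}\Bigr)
\ge\Bigl(1-\frac\theta k\Bigr)\sum_{u\in J}\nu_ux_u^2>0.
\]
So the principal submatrix indexed by $J$ is invertible, and each of the $k$ classes has at most $\rank M$ elements.
\end{proof}

\subsection{Lower bound}
For an edge $e=(i,j)$, let $m_e=\gamma_{i,j}\one_i+\lambda\one_j$. Taking $\alpha=\one_e$ shows that $m_e\in\maC_\rho$. The lower bound of Theorem \ref{thm:stair} is therefore a consequence of the following result. With $\rho=1$, $\gamma\equiv1$ and $\maR=\W(G)$, it also gives $\xc(\W(G))=|\maE|$ for bipartite graphs of girth $10$.

\begin{proposition}\label{prop:lower}
Let $G$ be bipartite, of girth at least $10$. If a polyhedral cone $\maR\subset\maC_1$ contains $m_e$ for every edge $e$, then $\xc(\maR)\ge|\maE|/k$.
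\end{proposition}

\begin{proof}
Take a parametrization of $\maR$ of size $r$. Choose $x^e\in H\cap\R_+^r$ with $\pi(x^e)=m_e$, and consider the non-zero generators given by Lemma \ref{lem:fact}.

\smallskip
\noindent\emph{Step 1: prices.}
Call $(p,q)\in\R_+^{\maV_1}\times\R_+^{\maV_2}$ a \emph{price system} if $\gamma_{i,j}p_i\le q_j$ on every edge. The form $\mu\mapsto\sum_jq_j\mu(j)-\sum_ip_i\mu(i)$ is then non-negative on $\maC_1$, hence on $\maR$.

For a server $j$, let $\delta_j\in\R^{\maE}$ be the indicator of the edges at $j$. For a customer $i$, let $\delta_i$ be equal to $\gamma_{i,j}$ on each edge $(i,j)$ at $i$, and to $0$ elsewhere. By Lemma \ref{lem:fact}, the vector
\[
s(p,q)=\lambda\sum_{j\in\maV_2}q_j\delta_j-\sum_{i\in\maV_1}p_i\delta_i
\]
is a non-negative combination of generators. For a generator $a$, let $Y(a)$ be the set of servers incident to its support. If $q_j=0$, then $s(p,q)$ vanishes on the edges at $j$. So only generators with $Y(a)$ inside the support of $q$ occur in the combination.

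\smallskip
\noindent\emph{Step 2: three kinds of generators.}
A generator $a$ \emph{belongs to the server} $j$ if $Y(a)=\{j\}$. It \emph{belongs to the customer} $i$ if $|Y(a)|\ge2$ and $Y(a)\subset\maE(i)$; this customer is unique, as there is no $4$-cycle. All other generators are \emph{wide}. Let $r_0$ be the number of wide generators. For a node $v$, let $r_v$ be the number of generators that belong to $v$, and let $S_v$ be their linear span. Put $S=\bigoplus_{j\in\maV_2}S_j$.

The price system $p=0$, $q=\one_j$ shows that $\delta_j\in S_j$. The price system $p=\one_i$, $q=\sum_{j\in\maE(i)}\gamma_{i,j}\one_j$ then shows that
\begin{equation}\label{eq:deltai}
\delta_i\in S_i+S,\qquad i\in\maV_1.
\end{equation}

A wide generator $a$ is \emph{centered} at a server $j$ if all of $Y(a)$ is within distance $2$ of $j$. In that case, since $a$ is wide, there is a path $j',i',j,i'',j''$ with $j',j''\in Y(a)$. Any center of $a$ lies on a walk from $j'$ to $j''$, at most $2$ steps from each end. This walk and the path have at most $8$ edges together, so their union is a tree. Hence the walk is the path, and $j$ is the only center of $a$.

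For each wide generator that has a center $j$, choose such a path and \emph{discard} its edge $(i',j)$. Let $A_j$ be the set of $i\in\maE(j)$ such that $(i,j)$ is not discarded. Then
\begin{equation}\label{eq:discard}
\sum_{j\in\maV_2}|A_j|\ge|\maE|-r_0.
\end{equation}
Discarding is only used to define the sets $A_j$; neighborhoods still refer to $G$.

\smallskip
\noindent\emph{Step 3: one price system per server.}
Fix a server $j$. Set $q_j=1$ and
\[
p_i=\frac1{\gamma_{i,j}},\qquad q_{j'}=\frac{\gamma_{i,j'}}{\gamma_{i,j}}
\qquad\text{for }i\in A_j,\ j'\in\maE(i)\setminus\{j\},
\]
all other prices being zero. The sets $\maE(i)\setminus\{j\}$, $i\in\maE(j)$, are pairwise disjoint, so this is a well-defined price system. The support of $q$ is $Z=\{j\}\cup\maE(A_j)$. Fix a non-negative combination of generators equal to $s(p,q)$.

No wide generator occurs in it. Such a generator would be centered at $j$, and the server $j'$ of its chosen path would lie outside $Z$, because $i'\notin A_j$. Likewise, no generator of a customer $i\notin A_j$ occurs. Otherwise $i$ would have two neighbors in $Z$. These are joined by a path of length at most $4$ inside $Z\cup A_j$, so $G$ would have a cycle of length at most $6$.

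For $i\in A_j$, let $f_{i,j}$ be the part of the combination made of generators of $i$, and let
\[
w_{i,j}=f_{i,j}+\delta_i/\gamma_{i,j}.
\]
This vector is non-negative, and is supported on edges at servers of $\maE(i)$. Its value on the edge $(i,j)$ is at least $1$. With $z\in S\cap\R_+^{\maE}$ the part made of generators of servers, we have
\begin{equation}\label{eq:main}
\sum_{i\in A_j}w_{i,j}+z=\lambda\sum_{j'\in Z}q_{j'}\delta_{j'}.
\end{equation}

For $x\in\R^{\maE}$, write $x|_{j'}$ for the vector equal to $x$ on the edges at $j'$ and to $0$ elsewhere. Let $i\in A_j$ and $j'\in\maE(i)\setminus\{j\}$. On the edges at $j'$, the first sum in \eqref{eq:main} reduces to $w_{i,j}$. Thus $w_{i,j}|_{j'}\in S_{j'}$, and therefore
\begin{equation}\label{eq:local}
w_{i,j}-w_{i,j}|_j\in S.
\end{equation}

\smallskip
\noindent\emph{Step 4: counting at the customers.}
Call an edge $(i,j)$ with $i\in A_j$ \emph{exceptional} if $w_{i,j}|_j\notin S_j$. The quotient $\R^{\maE}/S$ is a direct sum, with one summand for each server. Fix a customer $i$. By \eqref{eq:local}, the vectors $w_{i,j}$ of the exceptional edges at $i$ have non-zero images in distinct summands. So they are linearly independent modulo $S$. By \eqref{eq:deltai}, they all lie in $S_i+S$. Hence at most $r_i$ edges at $i$ are exceptional.

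\smallskip
\noindent\emph{Step 5: counting at the servers.}
Fix a server $j$, and let $A'_j$ be the set of $i\in A_j$ such that $(i,j)$ is not exceptional. For $u,i\in A'_j$, let $M_{ui}$ be the value of $w_{i,j}$ on the edge $(u,j)$. The columns of $M$ are restrictions of vectors of $S_j$, so $\rank M\le r_j$. The entries of $M$ are non-negative, and its diagonal entries are at least $1$. Evaluating \eqref{eq:main} on the edge $(u,j)$ shows that its row sums are at most $\lambda<k+1$. By Lemma \ref{lem:rank}, $|A'_j|\le k\,r_j$.

Together with \eqref{eq:discard} and Step 4, this yields
\[
|\maE|\le r_0+\sum_{i\in\maV_1}r_i+k\sum_{j\in\maV_2}r_j\le k\,r.\qedhere
\]
\end{proof}

\section{About the girth assumption}\label{sec:girth}

Graphs of large girth can have many more edges than nodes. For each prime power $q$, the incidence graph of a generalized hexagon of order $q$ is bipartite and $(q+1)$-regular, has girth $12$, and has $n=2(q^6-1)/(q-1)$ nodes \cite{Ben66}. The cone $\W(G)$ then has dimension $n-1$, and by Theorem \ref{thm:exact} it requires exactly $(q+1)n/2=\Theta(n^{6/5})$ parameters.

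The lower bounds also tolerate a small number of short cycles. Let $G'$ be an induced subgraph of $G$. Imposing $\mu=0$ outside $G'$ turns $\W(G)$ and the cones $\maC_\rho$ into the corresponding cones of $G'$, and only adds equations to a parametrization. Hence
\begin{equation}\label{eq:induced}
\xc(\W(G))\ge\xc(\W(G'))\qquad\text{and}\qquad\sigma_\rho(G,\gamma)\ge\sigma_\rho(G',\gamma).
\end{equation}
It follows that the staircase is the typical behavior of large sparse systems.

\begin{corollary}
Let $G_n$ have $n$ customers and $n$ servers, each pair being compatible with probability $d_n/n$, independently. Suppose that $d_n\to\infty$ and $d_n=o(n^{1/8})$. Then, for fixed $\rho\in(0,1]$ and any positive service rates $\gamma_n$,
\[
\frac{\sigma_\rho(G_n,\gamma_n)}{n\,d_n}\longrightarrow\frac1{\lfloor1/\rho\rfloor}\qquad\text{in probability.}
\]
\end{corollary}

\begin{proof}
The number of edges divided by $nd_n$ tends to $1$ in probability. The expected number of cycles of length $2l$ is at most $d_n^{2l}$. Given that a cycle of length at most $8$ is present, the expected number of edges meeting it is at most $8+8d_n$. So deleting all nodes of such cycles removes $O(d_n^9)=o(nd_n)$ edges in expectation, and leaves an induced subgraph of girth at least $10$. We conclude by Markov's inequality, \eqref{eq:induced} and Theorem \ref{thm:stair}.
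\end{proof}

Some assumption on short cycles is necessary. For the complete bipartite graph $K_{a,b}$, the cone $\W(K_{a,b})$ is $\{\mu\in\R_+^{\maV}:\mu(\maV_1)=\mu(\maV_2)\}$. It has a parametrization of size $a+b$, which is less than $ab$ already for $K_{2,3}$. Similarly, $\sigma_\rho(K_{a,b},\gamma)\le a+b+1$ for $\gamma\equiv1$. We do not know the least girth for which the equality $\xc(\W(G))=|\maE|$ always holds, nor whether Theorem \ref{thm:stair} remains true in girth $6$ or $8$.

\end{document}
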